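# A variance reduced inexact proximal method with few random bits

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many random bits are needed to minimize an average of $n$ convex functions with $L$-Lipschitz gradients on $\mathbb R^d$, plus a closed convex function whose proximal subproblems are solved inexactly. Let the objective be $\mu$-strongly convex, let $\kappa=L/\mu$, and let $R$ be a known bound on the initial distance to the solution. Up to logarithms, deterministic methods need $n\sqrt\kappa$ component gradients and randomized methods need $n+\sqrt{n\kappa}$. We give a method that draws its random bits once and reuses them. For every fixed $\alpha>0$, it attains the randomized bound up to a factor $\kappa^\alpha\cdot\mathrm{polylog}$ with polylogarithmically many bits in total, or up to a polylogarithmic factor with $\kappa^\alpha\cdot\mathrm{polylog}$ bits. The logarithms include $\log d$, and the subproblem tolerances are quasi-polynomially or polynomially small, respectively. Both bounds extend to general convex objectives. Conversely, suppose that the sampled indices depend only on the random bits, that $\kappa\ge64$, and that $d$ is large. Then $b$ bits and $T$ gradients leave a worst-case error of at least $\frac12\mu R^2\,2^{-b}e^{-48T/(n\sqrt\kappa)}$. For $\kappa\le n^{1/4}$, high accuracy and exact subproblems, the resulting bound on $b$ is tight up to a constant factor.

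**Keywords** Convex composite optimization · Variance reduction · Inexact methods · Derandomization · Complexity bound

**Mathematics Subject Classification** 90C25 · 65K10 · 68W20

## 1 Introduction

Our subject is the composite problem

$$\min_{w\in\mathbb R^d}\ P(w):=f(w)+h(w),\tag{1.1}$$

in which $h$ is closed, proper and convex, and

$$f(w)=\frac1n\sum_{i=1}^nf_i(w)\tag{1.2}$$

has convex components with $L$-Lipschitz gradients. We write $w_*$ for a solution, $P^*=P(w_*)$, and $R$ for a bound on the distance from the starting point to $w_*$. If $P$ is $\mu$-strongly convex, we put $\kappa=L/\mu$.

Accelerated full gradient methods reach accuracy $\varepsilon$ with $\mathcal O(n\sqrt\kappa\log(1/\varepsilon))$ component gradients, and they tolerate errors in the proximal subproblems [13]. Variance reduction [8,18] gives the bound $\mathcal O((n+\kappa)\log(1/\varepsilon))$. Wang, Wang and Zhang [16] showed that their inexact proximal stochastic gradient (IPSG) method keeps this bound when the subproblems are solved approximately. Acceleration improves $n+\kappa$ to $n+\sqrt{n\kappa}$ [1,4,9,14]. Woodworth and Srebro [17] proved that, up to logarithms, $n\sqrt\kappa$ is optimal for deterministic methods and $n+\sqrt{n\kappa}$ is optimal for randomized ones.

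Randomness is therefore indispensable for the gain of variance reduction, but these results do not say how much of it is required. The IPSG method draws a new sample at every inner iteration, as do the accelerated methods. Even with large mini-batches, this means at least order $\sqrt\kappa$ independent draws. Once a sample has been used, the iterate depends on it, and the usual analysis does not apply to a second use.

The closest earlier work is that of Jin, Karmarkar, Sidford and Wang [7]. They perturb accurate solutions of proximal point subproblems with fresh noise, so that one sample sequence can serve all of these subproblems. That sequence still drives a whole variance reduced run and has polynomial length. General generators for computations with bounded memory [11] need a seed at least as long as the memory, which here is at least $d$. We know of no earlier method whose complexity is close to $n+\sqrt{n\kappa}$ for all $n$ and $\kappa$ and whose number of random bits is subpolynomial.

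Let $p$ be the failure probability, $N=\lceil\frac12\log_2(LR^2/\varepsilon)\rceil$ and $\Lambda=\log_2(4dn\kappa N/p)$. We prove the following.

- For every integer $1\le J\le\Lambda$, the strongly convex problem can be solved with
$$\mathcal O(J^4\Lambda^3\kappa^{1/J})\ \text{random bits}\quad\text{and}\quad\Lambda^{\mathcal O(J)}(n+\sqrt{n\kappa})N\ \text{component gradients}.$$
No subproblem tolerance is below $\varepsilon2^{-\mathcal O(J^2\Lambda)}$ (Theorem 3.2). In particular, $\Lambda^{\mathcal O(1/\alpha)}$ bits bring the complexity within a factor $\kappa^\alpha\Lambda^{\mathcal O(1)}$ of $(n+\sqrt{n\kappa})N$. Theorem 4.1 is the general convex version.
- Suppose that the sampled indices depend only on the random bits, as they do in the IPSG method and in ours. In high dimension and for $\kappa\ge64$, improving on the deterministic order requires $\frac12\log_2(\mu R^2/(2\varepsilon))$ bits (Theorem 5.1 and Corollary 5.2).
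- If $\kappa\le n^{1/4}$, $\mu R^2/\varepsilon\ge n$ and the subproblems are solved exactly, a constant multiple of that number of bits suffices in every dimension (Theorem 3.4).

The method uses inexactness as a resource. Since small errors are harmless, we may round the answer to every intermediate problem. With high probability the rounded answer equals the rounded exact solution, and then it carries no information about the samples that produced it. Those samples can be used again. We apply this at every level of a recursion.

Rounding after a short random shift is due to Saks and Zhou [12]; see also [6]. We further use accelerated proximal point steps [4,9], variance reduced mini-batch proximal steps [15] and pairwise independent sampling [2]. The phase with doubling proximal weights resembles the localization technique of [3].

Section 2 states the method and its basic properties. Sections 3 and 4 treat the strongly convex and the general convex case. Section 5 proves the lower bounds, and Sect. 6 lists what remains open.

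**Notation** The norm is Euclidean. A list is a finite sequence of indices from $\{1,\dots,n\}$, with repetitions allowed. For a list $I$ we put $f_I=|I|^{-1}\sum_{i\in I}f_i$. The full list is $[n]$. Constants in $\mathcal O(\cdot)$ are universal unless stated otherwise.

## 2 Rounded inexact Prox-SG method for (1.1)–(1.2)

The function $h$ is accessed only through the subproblem

$$\min_w\ q(w):=h(w)+\frac1{2\eta}\|w-y\|^2.\tag{2.1}$$

**Definition 2.1** A point $z$ is an $\varepsilon'$-solution of (2.1) if $q(z)\le\min q+\varepsilon'$.

Every $(\bar\varepsilon,\hat\varepsilon)$-solution in the sense of [16] is an $(\bar\varepsilon+\hat\varepsilon)$-solution. By strong convexity, an $\varepsilon'$-solution lies within $\sqrt{2\eta\varepsilon'}$ of the exact one. We assume nothing else about the subproblem solver. It may even know all our random bits in advance.

**Definition 2.2** A *$b$-bit method* draws a uniform seed from $\{0,1\}^b$ and is deterministic afterwards. Its sampling is *oblivious* if the sequence of component indices that it queries does not depend on the answers it receives. The query points may depend on the answers in any way.

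We always assume AS.1. We assume AS.2 unless the general convex case is named.

**AS.1** Each $f_i$ is convex with an $L$-Lipschitz gradient on $\mathbb R^d$, and $h$ is closed, proper and convex. We know $L$, a point $w_0$ and a number $R\ge\|w_0-w_*\|$.

**AS.2** $P$ is $\mu$-strongly convex with known $\mu$, and $\kappa=L/\mu\ge2$.

In Sects. 2 and 3 we take $n$ to be a power of two. This is achieved by appending zero functions and rescaling the components. It at most doubles $n$ and $L$, and so affects only constants.

Fix $0<\varepsilon<LR^2$, $0<p<1$ and an integer $1\le J\le\Lambda$, with $N$ and $\Lambda$ as in Sect. 1. Put

$$\rho=\lceil\kappa^{1/J}\rceil,\qquad H=\lceil\log_2\kappa\rceil,\qquad\theta=\frac1{10(H+2)},$$
$$m=60J\ell,\qquad S=11\rho m(H+2),\qquad\zeta=2^{-\ell},\qquad Q=\zeta^{-4},$$

where $\ell$ is the least positive integer such that

$$2^\ell\ge\max\{3d,\ 1280\kappa^4,\ N(4S)^{J+2}/p\}.\tag{2.2}$$

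Since $J\log_2\rho\le J+\log_2\kappa\le2\Lambda$, the logarithm of the right side is $\mathcal O(\Lambda+J\log(\Lambda\ell))$. Hence $\ell=\mathcal O(J\Lambda)$. Note also that $1+\rho\le2\kappa$ and $1/\theta\le20\kappa$.

Randomness enters through two devices.

*Shifts.* A shift $\sigma$ is uniform on $\{0,\zeta^2,2\zeta^2,\dots,1-\zeta^2\}$ and costs $2\ell$ bits. The rounding $[x]_{\gamma,\sigma}$ of $x$ with mesh $\gamma$ has coordinates $\gamma\lfloor x_i/\gamma+\sigma\rfloor$.

*Hashes.* Let $\mathbb F$ be the smallest field of characteristic two with at least $8n/\theta$ elements. A hash is a uniform pair $(\alpha_1,\alpha_2)\in\mathbb F^2$ and costs $\mathcal O(\Lambda)$ bits. Let $|I|\le|\mathbb F|$ be a power of two, and fix $s$ distinct elements $t\in\mathbb F$. The first $\log_2|I|$ bits of the elements $\alpha_1t+\alpha_2$ give $s$ uniform, pairwise independent positions in $I$. We call the resulting list a *sample* of $I$.

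The method solves *tasks* $\pi=(I,\lambda,y)$. A task asks for the minimizer $u(\pi)$ of

$$\Phi(w)=f_I(w)+h(w)+\frac\lambda2\|w-y\|^2.$$

Problem (1.1) is the task $([n],0,0)$.

---

**Algorithm 2.1** Rounded inexact Prox-SG method

1. Draw a shift $\sigma_*$ and tables $\omega_0,\dots,\omega_{J+1}$. Each table has $S$ rows, and each row holds one shift and one hash. All of these are independent. No further random bits are drawn. Set $\tilde w_0=w_0$.
2. For $j=1,\dots,N$, set $a=\tilde w_{j-1}$, $D=2^{1-j}R$ and $\delta_k=DQ^{-k-1}$ for $k\ge0$. Compute
$$\tilde w_j=\big[\mathrm{Solve}(([n],0,0),0)\big]_{\delta_0/\zeta^2,\ \sigma_*}.$$
3. Output an $\varepsilon/2$-solution of (2.1) with $\eta=1/L$ and $y=\tilde w_N-\nabla f(\tilde w_N)/L$.

---

**Algorithm 2.2** $\mathrm{Solve}((I,\lambda,y),k)$, a call at depth $k$

Write $\mathrm{Next}(\pi')=[\mathrm{Solve}(\pi',k+1)]_{\delta_{k+1}/\zeta^2,\sigma}$. The $t$-th use of Next within the present call takes $\sigma$, and any hash needed to form $\pi'$, from row $t$ of $\omega_k$.

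**Case A** ($\lambda<L/n$). Set $\nu=\lambda+\mu$, $\beta=\min\{\rho\nu,\max\{\nu,L/n\}\}$, $\tau=\sqrt{\nu/(\nu+\beta)}$ and $x=v=a$. Repeat the following $\lceil m/\tau\rceil$ times, and return $x$:
$$c=\frac{x+\tau v}{1+\tau},\quad x^+=\mathrm{Next}\Big(I,\lambda+\beta,\frac{\lambda y+\beta c}{\lambda+\beta}\Big),\quad v\leftarrow x+\frac{x^+-x}\tau,\quad x\leftarrow x^+.$$

**Case B** ($L/n\le\lambda<L$). Set $\tilde x=a$, $\beta_0=\min\{\rho\lambda,L\}$ and $r=\lceil\beta_0/(\theta\lambda)\rceil$. Define
$$\mathrm{Step}(x,\beta)=\mathrm{Next}\Big(B,\lambda+\beta,\frac{\lambda y+\beta x-\nabla f_I(\tilde x)+\nabla f_B(\tilde x)}{\lambda+\beta}\Big),$$
where $B$ is a sample of $I$ whose length is the least power of two that is at least $4L/(\theta\beta)$. Run $m$ epochs of the following form, and return $\tilde x$.

1. Compute $\nabla f_I(\tilde x)$ and set $x_0=\tilde x$.
2. For $t=1,\dots,r$, set $x_t=\mathrm{Step}(x_{t-1},\beta_0)$. Put $x_0'=\frac1r\sum_{t=1}^rx_t$.
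3. For $t=1,\dots,H$, set $\beta_t=\min\{2\beta_{t-1},L\}$ and $x'_t=\mathrm{Step}(x'_{t-1},\beta_t)$.
4. Set $\tilde x\leftarrow x'_H$.

**Case C** ($\lambda\ge L$). Set $\eta=1/(L+\lambda)$ and $x=a$. Repeat $m$ times: replace $x$ by an $L\delta_k^2/16$-solution of (2.1) with center $\eta(Lx-\nabla f_I(x)+\lambda y)$. Return $x$.

---

All calls at depth $k$ read the same table $\omega_k$. The lists, the values of $\lambda$ and the loop lengths do not depend on any computed point, so the sampling is oblivious.

**Lemma 2.1** *Every call has depth at most $J+2$ and makes at most $S$ recursive calls. Calls at depth $J+2$ are in Case C. Calls at positive depth have $\lambda\ge\mu$. In Case A the list is $[n]$.*

*Proof* The value of $\lambda$ increases along each branch, and lists change only in Case B. This gives the last claim. In Case A we have $\beta\ge\nu\ge\mu$, so $\lambda\ge\mu$ from depth one on.

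A child of a Case B call has weight at least $\min\{\rho\lambda,L\}$. A child of a Case A call has weight at least $\min\{\rho\lambda,L/n\}$. So, until Case C is reached, all generations but at most one multiply $\lambda$ by at least $\rho$. Since $\rho^J\mu\ge L$, Case C is reached by depth $J+2$. Finally, $\lceil m/\tau\rceil\le m\sqrt{1+\rho}+1\le S$ and $m(r+H)\le S$. □

**Lemma 2.2** *We always have $\|[z]_{\gamma,\sigma}-z\|\le\gamma\sqrt d$. For fixed $z$, with probability at least $1-\zeta$ over $\sigma$,*
$$[x]_{\gamma,\sigma}=[z]_{\gamma,\sigma}\quad\text{for all }x\text{ with }\|x-z\|\le\gamma\zeta^2.\tag{2.3}$$

*Proof* Rounding moves each coordinate by at most $\gamma$. Property (2.3) holds if every $z_i/\gamma+\sigma$ is farther than $\zeta^2$ from the integers. For each $i$, at most three shifts violate this. The failure probability is thus at most $3d\zeta^2\le\zeta$. □

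We shall use twice that a function $\varphi\ge0$ with an $M$-Lipschitz gradient satisfies

$$\sqrt{\varphi(w)}\le\sqrt{\varphi(z)}+\sqrt{M/2}\,\|w-z\|.\tag{2.4}$$

This follows from the descent lemma and $\|\nabla\varphi\|^2\le2M\varphi$.

Now consider a task in Case B with solution $u$. Rounded points need not lie in the domain of $h$, so we use two measures of error:

$$\Gamma(w)=\Phi(w)-\Phi(u),\qquad\Delta(w)=f_I(w)-f_I(u)-\langle\nabla f_I(u),w-u\rangle+\frac\lambda2\|w-u\|^2.$$

Smoothness, the optimality of $u$ and (2.4) give, in this order,

$$\frac\lambda2\|w-u\|^2\le\Delta(w)\le L\|w-u\|^2,\qquad\Delta(w)\le\Gamma(w),\qquad\Delta(w)\le2\Delta(z)+2L\|w-z\|^2.\tag{2.5}$$

The next lemma compares a sampled step with the proximal point $z$ of the whole task. The method never computes $z$. Because $z$ does not depend on the sample, pairwise independence is enough.

**Lemma 2.3** *Fix $x$, $\tilde x$ and $\beta\in[\lambda,L]$. Let $\hat x$ be the exact solution of the task in $\mathrm{Step}(x,\beta)$, and let $x^+$ be any random point with $\|x^+-\hat x\|\le e$. Put*
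$$z=\arg\min_w\Big\{\Phi(w)+\frac\beta2\|w-x\|^2\Big\},\qquad\tilde\Delta=\Delta(\tilde x),\qquad\mathcal E=\kappa Le^2.$$
*Then*
$$\beta\,\mathbb E\|\hat x-z\|^2\le\theta(\Gamma(z)+\tilde\Delta),\qquad\beta\,\mathbb E\|x^+-z\|^2\le2\theta(\Gamma(z)+\tilde\Delta)+2\mathcal E,\tag{2.6}$$
$$\Gamma(z)+\frac\beta2\mathbb E\|x^+-u\|^2\le\frac\beta2\|x-u\|^2+\frac\theta2(\Gamma(z)+\tilde\Delta)+\mathcal E.\tag{2.7}$$

*Proof* Let $\xi=\nabla f_B(z)-\nabla f_B(\tilde x)+\nabla f_I(\tilde x)-\nabla f_I(z)$. It is an average of $|B|$ centered, pairwise independent vectors. Convexity and smoothness of the components give $|I|^{-1}\sum_{i\in I}\|\nabla f_i(w)-\nabla f_i(u)\|^2\le2L\Delta(w)$ for all $w$. As in [16,18], it follows that

$$\mathbb E\|\xi\|^2\le\frac1{|B||I|}\sum_{i\in I}\|\nabla f_i(z)-\nabla f_i(\tilde x)\|^2\le\frac{4L}{|B|}(\Delta(z)+\tilde\Delta)\le\theta\beta(\Gamma(z)+\tilde\Delta).\tag{2.8}$$

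Define
$$\Psi(w)=f_B(w)+\langle\nabla f_I(\tilde x)-\nabla f_B(\tilde x),w\rangle+h(w)+\frac\lambda2\|w-y\|^2.$$
Then $\mathbb E\Psi(w)=\Phi(w)$ for fixed $w$. The function $F=\Psi+\frac\beta2\|\cdot-x\|^2$ is $(\lambda+\beta)$-strongly convex and is minimized by $\hat x$. The optimality condition of $z$ shows that $\xi\in\partial F(z)$. Hence $\|\hat x-z\|\le\|\xi\|/\beta$, and (2.6) follows from (2.8).

Strong convexity also gives
$$F(u)-\frac{\lambda+\beta}2\|\hat x-u\|^2\ge F(\hat x)\ge F(z)-\frac{\|\xi\|^2}{2\beta}\ge\Psi(z)-\frac{\|\xi\|^2}{2\beta}.$$
By Young's inequality and $\beta/\lambda\le\kappa$,
$$\frac\beta2\|x^+-u\|^2\le\frac{\lambda+\beta}2\|\hat x-u\|^2+\frac\beta2\Big(1+\frac\beta\lambda\Big)e^2\le\frac{\lambda+\beta}2\|\hat x-u\|^2+\mathcal E.$$
Combining the last two displays, taking expectations and using (2.8) gives (2.7). □

## 3 Convergence properties for strongly convex case

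The *ideal run* of a call in Case A or B is the run in which every recursive call $\mathrm{Solve}(\pi',k+1)$ is replaced by the exact solution $u(\pi')$. The roundings are kept. An ideal run reads only the table $\omega_k$, and it reads each row at most once. We first analyze ideal runs and then show that the true run usually coincides with the ideal one.

**Lemma 3.1** *Consider the ideal run for a fixed task with solution $u$ and a fixed $a$. Suppose that $\|a-u\|\le D'$ and that each rounding moves its argument by at most $e$. Then the output $x_{\rm out}$ and each child task $\pi_t$ satisfy*
$$\mathbb E\|x_{\rm out}-u\|^2\le640\kappa^4(2^{-m}D'^2+e^2),\qquad\mathbb E\|u(\pi_t)-u\|^2\le640\kappa^4(D'^2+e^2).$$

*Proof* **Case A.** Here $\Phi$ is $\nu$-strongly convex. Its envelope $G(c)=\min_w\{\Phi(w)+\frac\beta2\|w-c\|^2\}$ has a $\beta$-Lipschitz gradient, is $\tau^2\beta$-strongly convex, and is minimized at $u$. With $g=\nabla G(c)$, the child solution is $\hat x=c-g/\beta$. So the loop is Nesterov's method [10] for $G$, with errors. Let
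$$V(x,v)=G(x)-G(u)+\frac{\tau^2\beta}2\|v-u\|^2.$$

Without rounding, the new $v$ would be $\hat v=x+(\hat x-x)/\tau=w-g/(\tau\beta)$, where $w=(1-\tau)v+\tau c$. We have $G(\hat x)\le G(c)-\|g\|^2/(2\beta)$ and $\tau(w-u)=(1-\tau)(c-x)+\tau(c-u)$. Therefore
$$\begin{aligned}V(\hat x,\hat v)&\le G(c)-G(u)-\tau\langle g,w-u\rangle+\frac{\tau^2\beta}2\|w-u\|^2\\&\le(1-\tau)\Big[G(c)+\langle g,x-c\rangle-G(u)+\frac{\tau^2\beta}2\|v-u\|^2\Big]\\&\quad+\tau\Big[G(c)+\langle g,u-c\rangle+\frac{\tau^2\beta}2\|c-u\|^2-G(u)\Big]\\&\le(1-\tau)V(x,v).\end{aligned}$$

Rounding changes $\hat x$ by at most $e$ and $\hat v$ by at most $e/\tau$. By (2.4), it increases $\sqrt V$ by at most $\sqrt\beta\,e$. Initially $V\le\beta D'^2$. After $t$ steps we thus have $\sqrt V\le\sqrt\beta\,((1-\tau)^{t/2}D'+2e/\tau)$. Since $\tau^{-2}\le1+\rho\le2\kappa$, this gives
$$\max\{\|x-u\|^2,\|v-u\|^2\}\le64\kappa^2\big((1-\tau)^tD'^2+e^2\big).$$
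Taking $t=\lceil m/\tau\rceil$ proves the first bound. The second follows because $\|\hat x-u\|\le\|c-u\|$ and $c$ is a convex combination of $x$ and $v$.

**Case B.** Condition on the start of an epoch, and put $X=\tilde\Delta+\mathcal E/\theta$. Each step reads a new row, so Lemma 2.3 applies conditionally on the earlier steps. Let $z_t$ and $z'_t$ be the points $z$ belonging to the steps that produce $x_t$ and $x'_t$.

Put $g_0=\frac1r\sum_{t=1}^r\mathbb E\Gamma(z_t)$. We sum (2.7) over the first $r$ steps. By the choice of $r$ and (2.5),
$$\Big(1-\frac\theta2\Big)g_0\le\frac{\beta_0}{2r}\|\tilde x-u\|^2+\frac\theta2\tilde\Delta+\mathcal E\le\frac{3\theta}2\tilde\Delta+\mathcal E.$$
Hence $g_0\le2\theta X$.

Put $z'_0=\frac1r\sum_{t=1}^rz_t$, and $g_t=\mathbb E\Gamma(z'_t)$ for $t\ge1$. Convexity gives $\mathbb E\Gamma(z_0')\le g_0$. By (2.6), together with convexity when $t=0$,
$$\beta_t\,\mathbb E\|x'_t-z'_t\|^2\le2\theta(g_t+X),\qquad t=0,\dots,H.\tag{3.1}$$
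The definition of $z'_t$ gives $\Gamma(z'_t)\le\Gamma(z'_{t-1})+\frac{\beta_t}2\|z'_{t-1}-x'_{t-1}\|^2$. Since $\beta_t\le2\beta_{t-1}$, (3.1) yields
$$g_t+X\le(1+2\theta)(g_{t-1}+X)\le(1+2\theta)^{t+1}X.$$
We have $\beta_H=L$, because $2^H\beta_0\ge\kappa\mu$. So (2.5) and (3.1) give
$$\mathbb E\Delta(x'_H)\le2g_H+4\theta(g_H+X)\le2\big((1+2\theta)^{H+2}-1\big)X\le\frac X2,$$
where we used $(1+2\theta)^{H+2}\le\exp(1/5)<5/4$.

After $j$ epochs, therefore, $\mathbb E\Delta(\tilde x)\le2^{-j}LD'^2+\mathcal E/\theta$. With (2.5), $L/\lambda\le\kappa$ and $1/\theta\le20\kappa$, we obtain
$$\mathbb E\|x_{\rm out}-u\|^2\le2\kappa2^{-m}D'^2+40\kappa^3e^2.$$

For the second bound, note that every point $z$ of an epoch satisfies, conditionally, $\mathbb E\Gamma(z)\le\max\{rg_0,X\}\le3\kappa X$. Unconditionally, $\mathbb EX\le L(D'^2+40\kappa^2e^2)$. By (2.5) and (2.6),
$$\mathbb E\|\hat x-u\|^2\le2\mathbb E\|\hat x-z\|^2+2\mathbb E\|z-u\|^2\le\frac{5\mathbb E\Gamma(z)+\mathbb E\tilde\Delta}\lambda\le16\kappa^2(D'^2+40\kappa^2e^2).\qquad\square$$

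We call a task *admissible at depth $k$* if $\|u(\pi)-a\|\le DQ^k$. The next theorem justifies the reuse of the tables.

**Theorem 3.1** *Under AS.1 and AS.2, fix $a$, $D$ and a task $\pi$ that can occur at depth $k$ and is admissible there. Put*
$$p_k=\zeta\big((4S)^{J+2-k}-1\big).$$
*There is an event of probability at least $1-p_k$, determined by $\omega_k,\dots,\omega_{J+1}$, on which*
$$\|\mathrm{Solve}(\pi,k)-u(\pi)\|\le\delta_k$$
*for every behavior of the subproblem solver.*

*Proof* Write $u=u(\pi)$ and $D'=DQ^k$. We have $(D'/\delta_k)^2=2^{8\ell(2k+1)}$ and $k\le J+2$. So the choice $m=60J\ell$ ensures
$$2^{-m}D'^2\le\zeta^2\delta_k^2.\tag{3.2}$$

In Case C, the map $x\mapsto Lx-\nabla f_I(x)$ is $L$-Lipschitz. The exact iteration therefore contracts toward $u$ by the factor $L/(L+\lambda)\le1/2$. Each inexact step adds an error of at most $\delta_k/4$. The final distance is at most $2^{-m}D'+\delta_k/2\le\delta_k$, surely. By Lemma 2.1 this covers $k=J+2$, and we continue by downward induction on $k$.

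In Cases A and B, each rounding moves a point by at most $\sqrt d\,\delta_{k+1}/\zeta^2=\sqrt d\,\zeta^2\delta_k\le\zeta\delta_k$. We apply Lemma 3.1 with $e=\zeta\delta_k$. Let $\pi_1,\pi_2,\dots$ be the child tasks of the ideal run. They are functions of $\omega_k$ alone. We exclude four kinds of events.

1. *The ideal output is farther than $\delta_k$ from $u$.* By Lemma 3.1, (3.2) and Markov's inequality, this has probability at most $1280\kappa^4\zeta^2\le\zeta$.
2. *The task $\pi_t$ is not admissible at depth $k+1$.* This requires $\|u(\pi_t)-u\|>QD'/2$. Its probability is at most $4\cdot1280\kappa^4/Q^2\le\zeta$.
3. *The $t$-th shift violates (2.3) for $z=u(\pi_t)$.* This shift is independent of $\pi_t$, so the probability is at most $\zeta$.
4. *The task $\pi_t$ is admissible, but the event given by the induction hypothesis for $\pi_t$ fails.* The deeper tables are independent of $\omega_k$, and hence of $\pi_t$. The probability is at most $p_{k+1}$.

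The total probability is at most $\zeta+S(2\zeta+p_{k+1})\le p_k$.

Suppose that none of these events occurs, and that the true and ideal runs agree before the $t$-th recursive call. The true run then poses the task $\pi_t$ and receives an answer within $\delta_{k+1}$ of $u(\pi_t)$. By (2.3), this answer and $u(\pi_t)$ round to the same point. By induction on $t$, the two runs have the same rounded iterates and the same output. □

**Theorem 3.2** *Assume AS.1 and AS.2. Let $0<\varepsilon<LR^2$, $0<p<1$,*
$$N=\Big\lceil\frac12\log_2\frac{LR^2}\varepsilon\Big\rceil,\qquad\Lambda=\log_2\frac{4dn\kappa N}p,$$
*and let $J$ be an integer with $1\le J\le\Lambda$. With probability at least $1-p$, and for every behavior of the subproblem solver, Algorithm 2.1 returns $w$ with $P(w)-P^*\le\varepsilon$. Its sampling is oblivious. For a universal constant $c\ge1$, it uses*
$$b\le c\,J^4\Lambda^3\kappa^{1/J}\tag{3.3}$$
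*random bits and at most*
$$T=\Lambda^{cJ}\,(n+\sqrt{n\kappa})\,N\tag{3.4}$$
*component gradients. It solves at most $T$ subproblems (2.1), each with a tolerance of at least $\varepsilon2^{-cJ^2\Lambda}$.*

*Proof* **Accuracy.** Put $D_j=2^{1-j}R$, $w_0^\circ=w_0$ and $w_j^\circ=[w_*]_{\zeta^2D_j,\sigma_*}$. Then $\|w_j^\circ-w_*\|\le\sqrt d\,\zeta^2D_j\le D_{j+1}$, and $w_j^\circ$ depends only on $\sigma_*$.

For each $j$, apply Theorem 3.1 at depth zero with $a=w^\circ_{j-1}$ and $D=D_j$, conditionally on $\sigma_*$. Also apply Lemma 2.2 to the fixed point $w_*$ with mesh $\zeta^2D_j$. All these events hold except with probability at most
$$N(p_0+\zeta)=N\zeta(4S)^{J+2}\le p.$$
When they hold, induction gives $\tilde w_j=w_j^\circ$ for all $j$. In particular, $\|\tilde w_N-w_*\|\le2^{-N}R$.

Up to a constant, the objective of the last subproblem is
$$f(\tilde w_N)+\langle\nabla f(\tilde w_N),w-\tilde w_N\rangle+\frac L2\|w-\tilde w_N\|^2+h(w).$$
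This function majorizes $P$, and its value at $w_*$ is at most $P^*+\frac L2\|w_*-\tilde w_N\|^2\le P^*+\varepsilon/2$. The output is therefore $\varepsilon$-optimal.

**Bits and tolerances.** There are $(J+2)S$ rows of $\mathcal O(\ell)$ bits each. Since $\ell=\mathcal O(J\Lambda)$ and $S=\mathcal O(\kappa^{1/J}J^2\Lambda^2)$, we get (3.3). Since $LD_j^2\ge\varepsilon$ for $j\le N$, every tolerance is at least $\varepsilon Q^{-2J-6}/16$.

**Gradients.** Put $A=34m/\theta^2=\mathcal O(\Lambda^5)$. We claim that a call in Case B or C at depth $k$ costs at most $A^{J+3-k}(|I|+L/\lambda)$. In Case C the cost is $m|I|$, so the claim holds.

In Case B, a step with parameter $\beta$ has $|B|\le8L/(\theta\beta)$. By induction it costs at most
$$|B|+A^{J+2-k}\Big(|B|+\frac L\beta\Big)\le A^{J+2-k}\,\frac{17L}{\theta\beta}.$$
Over one epoch, the numbers $L/\beta$ sum to at most $rL/\beta_0+HL/\lambda\le2L/(\theta\lambda)$. The whole call thus costs at most $m|I|+A^{J+3-k}L/\lambda$, which proves the claim.

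Let $k_0$ be the first depth that is not in Case A. A call at that depth costs at most $2nA^{J+3-k_0}$. A Case A call makes at most $2m\sqrt{(\nu+\beta)/\nu}$ recursive calls, and $\nu+\beta$ is the value of $\lambda+\mu$ at the next depth. These ratios telescope from $\mu$ to a value of at most $2(\mu+L/n)$. So there are at most $(2m)^{k_0}\sqrt{2(1+\kappa/n)}$ calls at depth $k_0$ in each outer iteration.

The total cost is at most $3A^{J+3}(n+\sqrt{n\kappa})N+n$, which gives (3.4). Each subproblem is preceded by at least one gradient evaluation in this count. □

**Corollary 3.3** *In the setting of Theorem 3.2, fix $\alpha\in(0,1]$ and put $T_*=(n+\sqrt{n\kappa})N$. Each of the following pairs of bounds is attainable.*

1. *$b\le\Lambda^{\mathcal O(1/\alpha)}$ and $T\le\kappa^\alpha\Lambda^{\mathcal O(1)}T_*$, with tolerances at least $\varepsilon2^{-\mathcal O(\Lambda^3)}$.*
2. *$b=\mathcal O(\alpha^{-4}\Lambda^3\kappa^\alpha)$ and $T\le\Lambda^{\mathcal O(1/\alpha)}T_*$, with tolerances at least $\varepsilon2^{-\mathcal O(\Lambda/\alpha^2)}$.*
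3. *Both $b$ and $T/T_*$ are at most $\Lambda^{\mathcal O(1)}\exp\big(\mathcal O(\sqrt{\ln\kappa\,\ln\Lambda})\big)$, with tolerances as in (1).*

*Proof* In Theorem 3.2 take, respectively,
$$J=\Big\lceil\frac{\alpha\ln\kappa}{c\ln\Lambda}\Big\rceil,\qquad J=\min\{\lceil1/\alpha\rceil,\lfloor\Lambda\rfloor\},\qquad J=\Big\lceil\sqrt{\ln\kappa/\ln\Lambda}\Big\rceil.\qquad\square$$

*Remark 3.1* The number of bits depends on $\varepsilon$ only through $\log N$. The reason is that every outer iteration rounds the same point $w_*$, so one shift and one set of tables serve all of them.

For well conditioned problems, no rounding is needed and the dimension plays no role. The price is a number of bits that grows like $\log(1/\varepsilon)$.

**Theorem 3.4** *Assume AS.1, AS.2, $\kappa\le n^{1/4}$ and $0<\varepsilon<LR^2$, and suppose that (2.1) is solved exactly. In every dimension, a method with oblivious sampling finds an $\varepsilon$-optimal point with probability at least $1-p$, using*
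$$b=\mathcal O\Big(\log\frac{nLR^2}{\varepsilon p}\Big),\qquad T=\mathcal O\Big(n+\frac n{\log n}\log\frac{LR^2}{\varepsilon p}\Big).$$

*Proof* Put $g=4n^{1/24}$ and $\beta=\mu/g$. Given $x$, use a fresh hash of $\mathcal O(\log n)$ bits to draw a sample $B$ of $[n]$ of length $\lceil\kappa^2g^4\rceil$. Let $z=u([n],\beta,x)$ and
$$\hat x=u\big(B,\ \beta,\ x-(\nabla f(x)-\nabla f_B(x))/\beta\big).$$
Since $z$ is a proximal point of the $\mu$-strongly convex function $P$, we have $\|z-w_*\|\le\|x-w_*\|/g$ and $\|z-x\|\le\|x-w_*\|$. As in Lemma 2.3, with $\tilde x=x$,
$$\mathbb E\|\hat x-z\|^2\le\frac{\mathbb E\|\xi\|^2}{\beta^2}\le\frac{L^2\|z-x\|^2}{\beta^2|B|}\le\frac{\|x-w_*\|^2}{g^2}.$$

Starting from $x$, apply $\lceil(1+\kappa g)\ln(2g)\rceil$ exact iterations of the form in Case C to the sampled task. Each contracts by $L/(L+\beta)$, so the result $x^+$ satisfies $\|x^+-\hat x\|\le\|x-\hat x\|/(2g)$. Altogether,
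$$\big(\mathbb E\|x^+-w_*\|^2\big)^{1/2}\le\frac3g\|x-w_*\|\le n^{-1/24}\|x-w_*\|.$$
This round costs $\mathcal O(n+\kappa^3g^5\log n)=\mathcal O(n)$ gradients. Run $\lceil12\log(LR^2/(\varepsilon p))/\log n\rceil$ rounds, followed by one proximal gradient step with $\eta=1/L$. The expected objective gap is at most $\varepsilon p$, and Markov's inequality completes the proof. □

The order of $T$ in Theorem 3.4 is the one obtained in [5] with unrestricted sampling.

## 4 Convergence properties for general convex case

We now drop AS.2.

**Theorem 4.1** *Assume AS.1, $0<\varepsilon\le LR^2/2$ and $0<p<1$. Put $\kappa=LR^2/\varepsilon$ and $\Lambda=\log_2(4dn\kappa/p)$. For every integer $1\le J\le\Lambda$, a method with oblivious sampling finds an $\varepsilon$-optimal point with probability at least $1-p$, using*
$$b=\mathcal O(J^4\Lambda^3\kappa^{1/J}),\qquad T\le\Lambda^{\mathcal O(J)}\Big(n+\sqrt{\frac{nLR^2}\varepsilon}\Big),$$
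*and subproblem tolerances of at least $\varepsilon2^{-\mathcal O(J^2\Lambda)}$.*

*Proof* Add $\frac\mu2\|w-w_0\|^2$ to $h$, where $\mu=\varepsilon/R^2$. A subproblem for the new function differs only by a constant from a subproblem (2.1) for $h$ with other parameters. The new minimizer lies within $R$ of $w_0$. The new objective majorizes $P$, and its optimal value is at most $P^*+\varepsilon/2$. Apply Theorem 3.2 with accuracy $\varepsilon/2$, and note that $N=\mathcal O(\Lambda)$. □

*Remark 4.1* Let $LR^2/\varepsilon=n$ and $p=1/3$. By [17, Theorem 3], deterministic methods need $\Omega(n^{3/2})$ queries, already in dimension $\mathcal O(n^{3/2})$. For each fixed $\alpha>0$ and every dimension polynomial in $n$, Theorem 4.1 reduces this to $\mathcal O(n^{1+\alpha})$ with $\mathrm{polylog}(n)$ random bits. Here the constants depend on $\alpha$ and on the degree of the polynomial.

## 5 Lower bounds on the number of random bits

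In this section a query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. The method knows $h$ completely, starts from $w_0=0$, and may query any point of $\mathbb R^d$.

The construction uses one hard chain for each seed. We take two ideas from [17]: placing a link in the components that are not queried, and making it insensitive to small inner products.

**Theorem 5.1** *Let $n\ge2$ and $\kappa=L/\mu\ge64$. Consider a $b$-bit method with oblivious sampling and at most $T$ queries. Put*
$$K=\Big\lfloor\frac T{\lfloor n/2\rfloor}\Big\rfloor+1,\qquad d_0=\big\lceil8\kappa\ln\big(2^{b+2}K(T+1)\big)\big\rceil,$$
*and suppose that*
$$d\ge2^bKd_0.\tag{5.1}$$
*Then there is an instance satisfying AS.1 and AS.2 on which, for every seed, the output $w$ satisfies*
$$P(w)-P^*>\frac{\mu R^2}2\,2^{-b}\exp\Big(-\frac{48\,T}{n\sqrt\kappa}\Big).\tag{5.2}$$

*Proof* **The instance.** Put $\varpi=\lceil n/2\rceil/n\in[1/2,2/3]$, and let $q\in(0,1)$ solve $(1-q)^2=8q/(\varpi\kappa)$. Then
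$$\frac2{\sqrt\kappa}\le1-q\le\frac4{\sqrt\kappa}\le\frac12.\tag{5.3}$$
Let $t_k=t_0q^k$, where $t_0=Rq^{-1}\sqrt{2^{-b}(1-q^2)}$.

Divide the queries into $K$ consecutive rounds of at most $\lfloor n/2\rfloor$ queries. For each seed $\omega$ and round $k$, choose a set $I_{\omega,k}$ of $\lceil n/2\rceil$ indices that seed $\omega$ does not query in round $k$. This can be done in advance because the sampling is oblivious.

By (5.1), $x$ contains disjoint blocks $x_{\omega,k}\in\mathbb R^{d_0}$ for all $\omega$ and $1\le k\le K$. Let the vectors $v_{\omega,k}$ be independent and uniform on $\{\pm d_0^{-1/2}\}^{d_0}$. Let $v_{\omega,0}$ be a fixed unit vector, and let $x_{\omega,0}$ stand for the constant $t_0v_{\omega,0}$. Define the closed convex sets
$$B_k=\{(y,z):\|y\|\le t_{k-1},\ \|z\|\le t_{k-1}\},$$
$$C_{\omega,k}=\Big\{(y,z)\in B_k:\ \langle v_{\omega,k-1},y\rangle-\langle v_{\omega,k},z\rangle\le\frac{1-q}2\,t_{k-1}\Big\},$$
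and the functions
$$f_i(x)=\frac L4\sum_{(\omega,k):\,i\in I_{\omega,k}}\mathrm{dist}^2\big((x_{\omega,k-1},x_{\omega,k}),C_{\omega,k}\big),$$
$$h(x)=\frac\mu2\|x\|^2+\frac{\mu q}{2(1-q)}\sum_\omega\|x_{\omega,K}\|^2.$$
Each term of $f_i$ is convex with an $L/2$-Lipschitz gradient, and each block occurs in at most two terms. So $f_i$ is convex with an $L$-Lipschitz gradient.

**The minimizer.** Let $w_*$ have blocks $t_kv_{\omega,k}$ and all other coordinates zero. Consider the projection of $(t_{k-1}v_{\omega,k-1},t_kv_{\omega,k})$ onto the half-space in the definition of $C_{\omega,k}$. It is obtained by subtracting
$$\frac{1-q}4\,t_{k-1}\,(v_{\omega,k-1},-v_{\omega,k}).$$
The result lies in $B_k$, so it is also the projection onto $C_{\omega,k}$. For $k<K$, block $(\omega,k)$ of $\nabla f(w_*)$ is therefore
$$-\frac{L\varpi}8(1-q)^2t_{k-1}v_{\omega,k}=-\mu t_kv_{\omega,k}.$$
For $k=K$ it is $-\mu t_Kv_{\omega,K}/(1-q)$. Hence $\nabla P(w_*)=0$. The choice of $t_0$ gives $\|w_*\|\le R$.

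**Seed $\omega$ does not learn $v_{\omega,K}$.** Define an auxiliary run of seed $\omega$ as follows. In round $k$, queries are answered with $C_{\omega,j}$ replaced by $B_j$ for all $j>k$. The term $(\omega,k)$ does not occur in the components queried in this round. The query points of round $k$ are thus independent of $v_{\omega,k},\dots,v_{\omega,K}$. We count the output as one more point of round $K$.

By Hoeffding's inequality, for a point $x$ of round $k$ and an index $j\ge k$, the bound
$$|\langle v_{\omega,j},x_{\omega,j}\rangle|\le\frac{\|x_{\omega,j}\|}{2\sqrt\kappa}\tag{5.4}$$
fails with probability at most $2\exp(-d_0/(8\kappa))$. There are at most $2^bK(T+1)$ such conditions over all seeds. By the choice of $d_0$, we can fix the vectors so that all of them hold.

Let $x$ be a point of round $k$, and let $j>k$. Projection onto $B_j$ only rescales the blocks $x_{\omega,j-1}$ and $x_{\omega,j}$. By (5.4) and (5.3), the projected pair $(y,z)$ satisfies
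$$\langle v_{\omega,j-1},y\rangle-\langle v_{\omega,j},z\rangle\le\frac{t_{j-1}}{\sqrt\kappa}\le\frac{1-q}2\,t_{j-1}.$$
So the projections onto $B_j$ and $C_{\omega,j}$ coincide, and the auxiliary answer has the true value and gradient. By induction over the queries, the auxiliary run is the true run.

**The gap.** The output $w$ of seed $\omega$ satisfies (5.4) with $j=K$. This implies $\|w_{\omega,K}-t_Kv_{\omega,K}\|^2\ge t_K^2(1-1/(4\kappa))$. In this block $h$ has modulus $\mu/(1-q)$, so
$$P(w)-P^*\ge\frac{\mu\,t_K^2}{2(1-q)}\Big(1-\frac1{4\kappa}\Big)>\frac{\mu R^2}2\,2^{-b}q^{2(K-1)}.$$
Finally, $K-1\le3T/n$ and $\ln(1/q)\le2(1-q)\le8/\sqrt\kappa$. This gives (5.2). □

**Corollary 5.2** *Let $n\ge2$. Suppose that a $b$-bit method with oblivious sampling and at most $T$ queries finds an $\varepsilon$-optimal point with positive probability on every instance of a class in dimension $d$.*

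1. *Let the class be given by AS.1 and AS.2, with $\kappa\ge64$ and $\varepsilon<\mu R^2/2$. If $T\le\frac1{96}n\sqrt\kappa\,\ln\frac{\mu R^2}{2\varepsilon}$, then*
$$b\ge\min\Big\{\frac12\log_2\frac{\mu R^2}{2\varepsilon},\ \ \log_2d-\mathcal O\Big(\log\Big(\kappa\log\frac{n\mu R^2}\varepsilon\Big)\Big)\Big\}.$$
2. *Let the class be given by AS.1. If $n\le T\le M\sqrt{nLR^2/\varepsilon}$ and (5.1) holds with $\kappa=64T^2/n^2$, then $b\ge\log_2n-2\log_2M-16$.*

*Proof* (1) Suppose that $b$ is below the first term of the minimum. Then the right side of (5.2) exceeds $\varepsilon$, so (5.1) must fail. For these values of $b$ and $T$, the product $Kd_0$ is bounded by a polynomial in $\kappa$ and $\log(n\mu R^2/\varepsilon)$. This gives the second term.

(2) Theorem 5.1 with $\mu=Ln^2/(64T^2)$ gives
$$\varepsilon>\frac{LR^2n^2}{128\exp(6)\,2^bT^2}\ge\frac{\varepsilon n}{2^{16}M^22^b}.\qquad\square$$

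*Remark 5.1* Consider oblivious sampling with exact subproblems, unrestricted dimension, $64\le\kappa\le n^{1/4}$ and $\mu R^2/\varepsilon\ge n$. Theorem 3.4 and Corollary 5.2 then locate a threshold at $b=\Theta(\log(\mu R^2/\varepsilon))$. Below it, no method improves on the deterministic order $n\sqrt\kappa\log(\mu R^2/\varepsilon)$. Above it, $\mathcal O(n\log(\mu R^2/\varepsilon)/\log n)$ gradients suffice with probability $2/3$.

The corollary also shows that $d$ cannot be deleted from $\Lambda$ in Theorem 3.2. To see this, take $J=1$, $\kappa=n$, $\ln(\mu R^2/\varepsilon)=n^2$, and $n$ and $d$ large.

*Remark 5.2* A weaker bound holds when the indices are chosen adaptively. Running all seeds and returning the best output is a deterministic method with $2^b(T+n)$ queries. By [17, Theorem 3], deterministic methods for the convex class in unrestricted dimension need $\Omega(n\sqrt{LR^2/\varepsilon})$ queries. So if $LR^2/\varepsilon\ge n$, every method with $T=\mathcal O(\sqrt{nLR^2/\varepsilon})$ needs $b\ge\frac12\log_2n-\mathcal O(1)$.

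## 6 Conclusion

Variance reduction needs randomness, but very little of it. A seed whose length is polylogarithmic in the problem parameters, including the dimension, gives the optimal component gradient complexity up to a factor $\kappa^\alpha\cdot\mathrm{polylog}$. This holds even when the proximal subproblems are solved inexactly, to the stated tolerances, by a solver that knows the seed. In high dimension, logarithmically many bits are necessary.

These are complexity results. The constants and logarithmic factors are large, and we make no claim about practical speed.

Three questions remain open. The first is whether the number of bits and the overhead can both be polylogarithmic. The second is how many bits ill-conditioned problems need when the dimension is unbounded. The third is whether Theorem 5.1 holds for adaptively chosen indices.
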